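# A Short Proof of the Patching Lower Bound for In-Context Learning with Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Foundation models for time series forecasting often group consecutive time steps into patches and treat each patch as one token. Dange et al. (2024) showed that this has a statistical cost for in-context learning (ICL) with covariates. Given $n$ regression examples in dimension $d$, with noise variance $\sigma^2$ and patch size $p$, an unbiased linear attention head has error at least $\frac p2\cdot\frac{\sigma^2d}{n}$. We give a short proof of this theorem. Each patch contributes the product of a Gaussian key and a Gaussian value, and one application of the Cauchy–Schwarz inequality bounds the product of their variances. The proof covers every positive definite covariate covariance at no extra cost. It also improves the factor $p/2$ to $p$, which is best possible.

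## 1. Introduction

In forecasting with covariates, a model receives a history $(x_1,y_1),\dots,(x_n,y_n)$ and must predict the target at a new covariate $x$. The dependence of $y$ on $x$ changes from series to series, so a pre-trained model has to infer it from the history. The basic test case is linear regression, where $y=\langle w,x\rangle+\eta$ with a series-specific weight $w\in\mathbb R^d$ and noise of variance $\sigma^2$.

Many forecasting transformers shorten their input by concatenating $p$ consecutive steps into one token. No data is discarded by this. Nevertheless, Dange et al. (2024, Theorems 3.1 and A.1) show that an unbiased linear attention head reading such tokens has error at least $\frac p2\cdot\frac{\sigma^2d}{n}$. Their proof is a moment calculation over all pairs of blocks of the attention parameters.

We replace that calculation with an argument about two scalar random variables. The main observation is that moving $w$ by $\sigma$ in a unit direction changes the labels of a patch by a vector that has the same law as the noise. An unbiased head must respond to this change, and so it must fluctuate. Section 3 states the result, and Section 4 shows that it is sharp. The complete proof of the theorem is in Appendix A.1.

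## 2. Related Work

Patching is used in **PatchTST** (Nie et al., 2023) and **TimesFM** (Das et al., 2024). The model and the lower bound studied here are due to Dange et al. (2024), and theirs is the only earlier proof we know. We keep their idea of comparing coefficients in the unbiasedness identity. Chen et al. (2026) observe that each head applies a single weighting pattern within patches. They derive a rank constraint from this and use it to select the patch length for forecasting a scalar series. They do not treat in-context regression.

For unpatched tokens, Von Oswald et al. (2023) showed that a linear attention layer can perform a gradient step. Ahn et al. (2023), Zhang et al. (2023) and Mahankali et al. (2024) showed that the optimal layer performs a possibly preconditioned step. The reference head in Section 4 is such a step, applied to one example per patch. Proposition 4.1 uses the sign symmetry of the prior, as Mahankali et al. (2024) do.

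Our tools are classical. Differentiating an unbiasedness identity and then applying Cauchy–Schwarz is the pattern of the Cramér–Rao argument (see Lehmann & Casella, 2006), although we do not use the Cramér–Rao inequality itself. The formula for the variance of a Gaussian product is a case of the identity of Isserlis (1918), and we include its derivation.

## 3. ICL for Regression with Patched Tokens

### 3.1. Regression with Linear Attention

Let $n=Np$. For $i\in[N]$ and $j\in[p]$, the examples are

$$y_{ij}=\langle w,x_{ij}\rangle+\eta_{ij},\qquad x_{ij}\sim\mathcal N(0,\Sigma),\qquad \eta_{ij}\sim\mathcal N(0,\sigma^2).$$

Here $\Sigma$ is positive definite, and all covariates and noises are independent. The $i$th token is $z_i=(x_{i1},y_{i1},\dots,x_{ip},y_{ip})\in\mathbb R^{p(d+1)}$. On a query $x$, a single linear attention head predicts $\langle\hat w,x\rangle$, where

$$\hat w=\frac1N\sum_{i=1}^N Uz_iz_i^\top v,\qquad U\in\mathbb R^{d\times p(d+1)},\quad v\in\mathbb R^{p(d+1)}. \tag{1}$$

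The parameters $U,v$ are unrestricted, and the factor $1/N$ can be absorbed into $U$.

Expectations are taken at fixed $w$ unless we say otherwise. The head is *unbiased* if $\mathbb E\hat w=w$ for every $w$. Since $\mathbb E\hat w$ is a polynomial in $w$, it is equivalent to require this almost surely under the prior $w\sim\mathcal N(0,I)$.

We write $\|e\|_\Sigma^2=e^\top\Sigma e$. Then $\mathbb E\|\hat w-w\|_\Sigma^2$ is the excess prediction error on a fresh query. For $\Sigma=I$ it is also the Euclidean estimation error.

### 3.2. Patched Transformers

**Theorem 3.1.** *If the head (1) is unbiased, then for every $w\in\mathbb R^d$,*

$$\mathbb E\|\hat w-w\|_\Sigma^2\ \ge\ p\cdot\frac{\sigma^2d}{n}
\qquad\text{and}\qquad
\mathbb E\|\hat w-w\|^2\ \ge\ p\cdot\frac{\sigma^2\operatorname{Tr}\Sigma^{-1}}{n}.$$

*The same bounds therefore hold on average over any prior on $w$.* (Proved in Appendix A.1.)

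For $\Sigma=I$, this is Theorem A.1 of Dange et al. (2024) with the bound doubled, so the gap to their benchmark $\sigma^2d/n$ is a factor of $p$. Their Theorem 3.1 allows general $\Sigma$ without specifying a norm, while their proof treats $\Sigma=I$. Our first inequality gives the general statement for the prediction error. Section 4 shows that a Euclidean bound must depend on $\Sigma$.

The earlier proof expands $U$ and $v$ into $2p$ blocks each and derives three matrix and vector constraints. It splits the error into two parts that it treats as uncorrelated.[^1] It then evaluates one part as a double sum of Frobenius norms, passes to diagonal entries, and bounds those. The present proof uses one scalar constraint and one Cauchy–Schwarz inequality. Because it keeps the key–value product in factored form, it needs neither the splitting nor the double sums.

[^1]: At fixed $w\ne0$ this step needs repair. For $d=\Sigma=1$ and $n=p=2$, the head $\hat w=(x_1+x_2+y_2)y_1$ is unbiased. Their two parts are $\beta=\eta_1(x_1+x_2)$ and $\alpha=\hat w-w-\beta$, and $\mathbb E[\alpha\beta]=\sigma^2w$. Theorem 3.1 shows that their conclusion holds regardless.

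## 4. Exact Comparisons

This section is not needed for the proof of Theorem 3.1. It addresses three questions: 1. Can the constant be improved? 2. How much worse is the best patched head than the best unpatched one? 3. Does the choice of norm matter?

All three are answered by the *reference head*, which reads only the first example of each patch:

$$\hat w^\circ=\frac1N\sum_{i=1}^N\Sigma^{-1}x_{i1}y_{i1}.$$

It has the form (1) and is unbiased. The Gaussian product formula (3) in the appendix gives

$$\operatorname{Cov}(\hat w^\circ)=\frac pn\Big[(\sigma^2+\|w\|_\Sigma^2)\,\Sigma^{-1}+ww^\top\Big]. \tag{2}$$

**The constant.** At $w=0$, the reference head attains both bounds of Theorem 3.1. So the factor $p$ cannot be increased.

**Patched versus unpatched heads.** At $w=0$, the smallest error of an unbiased head is therefore exactly $p$ times its value for unpatched tokens. The same is true on average over the prior.

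**Proposition 4.1.** *Let $w\sim\mathcal N(0,I)$. Among unbiased heads, the reference head has the smallest average error in both norms. In particular, the smallest average excess prediction error is*

$$\frac pn\Big(\sigma^2d+(d+1)\operatorname{Tr}\Sigma\Big),$$

*which is exactly $p$ times the smallest value for an unpatched head.* (Proved in Appendix A.2.)

**The norm.** Take $d=1$, $\Sigma=4$ and $\sigma^2=16$. By (2), the Euclidean error of the reference head is $(4+2w^2)p/n$, with prior average $6p/n$. This is less than $\sigma^2dp/(2n)=8p/n$. Hence, for general $\Sigma$, the bound $\sigma^2dp/(2n)$ cannot be read in the Euclidean norm.

## 5. Conclusion

The patching lower bound of Dange et al. (2024) follows from two facts. Unbiasedness forces the variances of the normalized key and the value to have product at least $\sigma^2$. The variance of a centered Gaussian product is at least the product of the variances. Together they give the sharp factor $p$ for every covariance. As in the original theorem, the result concerns one unbiased linear attention head, and we make no claim about biased, multi-head or deeper models.

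## A. Theoretical results

### A.1. The lower bound

We work with a single patch $z$. Its covariates are the rows of $X\in\mathbb R^{p\times d}$. Its label vector is $Xw+\eta$, where $\eta\sim\mathcal N(0,\sigma^2I_p)$ is independent of $X$. At fixed $w$, the token $z$ is a centered Gaussian vector.

Any centered jointly Gaussian scalars $a,b$ satisfy

$$\operatorname{Var}(ab)=\mathbb E[a^2]\,\mathbb E[b^2]+(\mathbb E[ab])^2. \tag{3}$$

To see this, write $a=\rho b+r$ with $r$ centered and independent of $b$. Then $\mathbb E[a^2b^2]=3\rho^2(\mathbb E[b^2])^2+\mathbb E[r^2]\,\mathbb E[b^2]=\mathbb E[a^2]\,\mathbb E[b^2]+2(\mathbb E[ab])^2$.

**Theorem A.1.** *If the head (1) is unbiased, then for all $w,c\in\mathbb R^d$,*

$$\mathbb E\langle c,\hat w-w\rangle^2\ \ge\ \frac{\sigma^2p}{n}\,c^\top\Sigma^{-1}c.$$

**Remark:** Summing over the columns $c$ of $\Sigma^{1/2}$ gives the first inequality of Theorem 3.1. Summing over the columns of $I$ gives the second.

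*Proof.* By scaling, assume $c^\top\Sigma^{-1}c=1$. Define the key $a=c^\top Uz$ and the value $b=v^\top z$. Then $\langle c,\hat w\rangle$ is the average of $n/p$ independent copies of $ab$, so it suffices to show that $\operatorname{Var}(ab)\ge\sigma^2$.

Let $A,B:\mathbb R^p\to\mathbb R$ be the linear forms that $a$ and $b$ apply to the label vector. Separating out the noise, we have

$$a=a_0+A(\eta),\qquad b=b_0+B(\eta),$$

where $a_0,b_0$ are functions of $X$.

Replacing $w$ by $w+t\Sigma^{-1}c$ adds $tg$ to the labels, where $g=X\Sigma^{-1}c\sim\mathcal N(0,I_p)$. Unbiasedness at this new weight says that

$$\mathbb E\big[(a+tA(g))\,(b+tB(g))\big]=\langle c,w\rangle+t\qquad\text{for all }t\in\mathbb R. \tag{4}$$

Compare the coefficients of $t$. Since $\eta$ is centered and independent of $X$, we get

$$\mathbb E\big[a_0B(g)+A(g)\,b_0\big]=1. \tag{5}$$

Multiply (5) by $\sigma$ and apply Cauchy–Schwarz to the random vectors $(a_0,A(\sigma g))$ and $(B(\sigma g),b_0)$:

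$$\sigma^2\ \le\ \mathbb E\big[a_0^2+A(\sigma g)^2\big]\ \mathbb E\big[b_0^2+B(\sigma g)^2\big]\ =\ \mathbb E[a^2]\,\mathbb E[b^2]\ \le\ \operatorname{Var}(ab).$$

The equality holds because $\sigma g$ has the same law as $\eta$, and $\eta$ is centered and independent of $(a_0,b_0)$. The last inequality follows from (3). ∎

### A.2. The exact average error

This subsection proves the supplementary Proposition 4.1.

*Proof.* Keep $c,a,b,A,B,g$ as above, and put $m=\|w\|_\Sigma$ and $s^2=\sigma^2+m^2$. Let $M$ be the average of $\mathbb E[a^2]\,\mathbb E[b^2]$ over the two weights $w$ and $-w$. We claim that $M\ge s^2$.

Given the claim, (3) shows that the average of $\operatorname{Var}\langle c,\hat w\rangle$ over $\pm w$ is at least $\frac pn(s^2+\langle c,w\rangle^2)$. By (2), this is the variance of $\langle c,\hat w^\circ\rangle$. The comparison extends to all $c$ by scaling. Summing over $c$ as in the Remark and integrating over the symmetric prior then gives the proposition.

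For $w=0$ the claim was shown in Appendix A.1. So let $w\neq0$, and set $g'=Xw/m\sim\mathcal N(0,I_p)$. Let $\bar a,\bar b$ be the values of $a,b$ when all labels are set to zero. Equation (5) at weight $0$ reads

$$\mathbb E[\bar aB(g)]+\mathbb E[\bar bA(g)]=1. \tag{6}$$

Let $P,Q$ be the Euclidean norms of the coefficient vectors of $A,B$. Put $\mu=\mathbb E[\bar aA(g')]$ and $\nu=\mathbb E[\bar bB(g')]$. At the weights $\pm w$,

$$\mathbb E[a^2]=\|\bar a\|_{L^2}^2+s^2P^2\pm2m\mu,\qquad \mathbb E[b^2]=\|\bar b\|_{L^2}^2+s^2Q^2\pm2m\nu.$$

Cauchy–Schwarz and $m\le s$ give

$$
\begin{aligned}
M&=\big(\|\bar a\|_{L^2}^2+s^2P^2\big)\big(\|\bar b\|_{L^2}^2+s^2Q^2\big)+4m^2\mu\nu\\
&\ge s^2\Big[\big(Q\|\bar a\|_{L^2}+P\|\bar b\|_{L^2}\big)^2-4|\mu\nu|\Big].
\end{aligned}
$$

It remains to show that the bracket is at least $1$. If $PQ=0$, then $\mu\nu=0$, and this follows from (6) by Cauchy–Schwarz.

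Otherwise, replace $(a,b)$ by $(\kappa a,b/\kappa)$, with $\kappa>0$ chosen so that $P=Q$. This changes neither (6) nor the bracket. The coefficient of $t^2$ in (4) vanishes, so $A$ and $B$ have orthogonal coefficient vectors. Since $\mathbb E[g'g^\top]$ is a multiple of $I_p$, it follows that $\mathbb E[A(g')B(g)]=\mathbb E[A(g)B(g')]=0$. All four of these variables have $L^2$ norm $P=Q$, so Bessel's inequality gives

$$Q^2\|\bar a\|_{L^2}^2\ge(\mathbb E[\bar aB(g)])^2+\mu^2,\qquad P^2\|\bar b\|_{L^2}^2\ge(\mathbb E[\bar bA(g)])^2+\nu^2.$$

By the triangle inequality in $\mathbb R^2$ and (6),

$$\big(Q\|\bar a\|_{L^2}+P\|\bar b\|_{L^2}\big)^2\ \ge\ 1+(|\mu|+|\nu|)^2\ \ge\ 1+4|\mu\nu|.$$

Hence $M\ge s^2$. ∎
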